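\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of the Offline Error Bound for\\ System Identification via Meta-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Meta-learning can identify a linear time-varying system by first fitting a model initialization to $D$ short trajectories. The main theorem of Lin, Wang and Zhang bounds the distance from this initialization to the true model of a block, by means of a two-scale martingale small-ball argument. We give a short proof that needs no small-ball estimate. Conditioned on the training data, the testing samples at one time step are independent Gaussian vectors, and this reduces the main step to the smallest singular value of a standard Gaussian matrix. The theorem also needs a correction: we show that it is false when the model dissimilarity $\eta$ is zero, because the adaptation step creates a bias proportional to the learning rate. We prove an explicit bound that includes this bias. From it we deduce the original inequality, with its leading constant, rates and range of learning rates, whenever the model does vary across blocks. For very small $\eta$ one hidden constant depends on $\eta$, which we show to be unavoidable.
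\end{abstract}

\section{Introduction}

When the parameters of a linear system change frequently, each set of parameters is observed for only a few time steps. Lin, Wang and Zhang \cite{lwz} model such a linear time-varying (LTV) system as a sequence of blocks of length $L$ with constant parameters. They apply model-agnostic meta-learning (MAML) \cite{finn} to $D$ past blocks, using the first $M$ samples of each block for training and the rest for testing. Their main result \cite[Theorem~1]{lwz} asserts that, with high probability, the learned initialization $\phi^*$ and the model $\phi_j$ of a given block satisfy
\begin{equation}\label{eq:claim}
\|\phi^*-\phi_j\|\le C_0\eta+\tilde O\big(D^{-1/2}\big)\sqrt{V_\phi}+\tilde O\big([D(L-M)]^{-1/2}\big).
\end{equation}
Here $\eta$ and $V_\phi$ bound the mean and mean squared distance between the models, $C_0$ is explicit, and $\tilde O$ hides constants and polylogarithmic factors.

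Two kinds of dependence make this difficult. The testing samples of a block are correlated in time, and MAML multiplies them by a random matrix built from the same trajectory. The argument in \cite{lwz} uses a small-ball estimate within blocks, a second one across blocks, a covering argument for the sample covariance, and three separate error estimates, together with long expansions of second and fourth moments. This paper makes three contributions.

(1) We replace that argument by three short lemmas. The sample covariance is bounded below by grouping the samples by time step (Lemma~\ref{lem:lower}). Model dissimilarity and training noise are handled together by one moment estimate (Lemma~\ref{lem:moments}). The testing noise is handled by one Gaussian integral (Lemma~\ref{lem:noise}). We quote only two textbook facts, and no lemma of \cite{lwz}.

(2) The lemmas give an explicit bound for all $\eta\ge0$ (Theorem~\ref{thm:explicit}). It implies \eqref{eq:claim} with the original $C_0$ whenever $\eta,V_\phi>0$, and hence whenever the model is not the same in all blocks (Theorem~\ref{thm:lwz}).

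(3) We show that \eqref{eq:claim} is false for $\eta=V_\phi=0$. For a scalar system and an admissible learning rate, the error has order $1/\log D$ (Proposition~\ref{prop:counter}).

Thus \eqref{eq:claim} cannot be proved with hidden constants that are uniform in $\eta$, and we do not claim that version. Our constants are free of $\eta$ and $V_\phi$ unless these are small compared with the normalized learning rate. In that regime one constant grows exponentially in $1/\eta$, as the counterexample shows it must. The online adaptation result of \cite{lwz} is a separate statement, which we do not consider.

\subsection{Related Work}

\emph{Meta-Learning:} The model, the estimator and the division of the error into dissimilarity, training noise and testing noise are all taken from \cite{lwz}. We know of no other proof of \eqref{eq:claim} and of no earlier correction. Generalization of MAML with independent samples is studied in \cite{fallah}. Huang and Michailidis \cite{huang} give PAC-Bayesian guarantees for meta-learning of linear systems, for an estimator that adapts by a Bayesian update. The bias in Proposition~\ref{prop:counter} resembles Nickell's bias in dynamic panels \cite{nickell}, which also survives averaging over many short trajectories.

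\emph{System Identification:} The martingale small-ball method is due to Simchowitz et al.\ \cite{simchowitz}, and a version for many trajectories is developed in \cite{tu}. Our approach is closer to that of Dean et al.\ \cite{dean}, who keep one time step from each trajectory and apply Gaussian matrix bounds. Xin et al.\ \cite{xin22} and Wang, Toso and Anderson \cite{fedsysid} sum such bounds over time to analyze least squares on data from similar systems; see also \cite{xin23}. These estimators have no adaptation step. We add the observation that the same grouping works for MAML after conditioning on the training data. The conditional mean is removed by a projection, a device familiar from smoothed analysis (see, e.g., \cite[Appendix~G]{ge}). Lemma~\ref{lem:noise} is the standard method of mixtures \cite{pena,abbasi}, combined with a net as in \cite{sarkar,xin23}, and we include its proof.

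\section{Problem Formulation}

We recall the setting of \cite{lwz}. Throughout, $\|\cdot\|$ is the operator norm and $|\cdot|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix. We write $\|\xi\|_{L^2}=(\E|\xi|^2)^{1/2}$.

\subsection{Episodic Block Model}

Block $d\in\{1,\dots,D\}$ has parameter $\phi_d^T=[A_d,B_d]$, taken from a compact set $\Theta$, and evolves as
\[
x_{t+1,d}=\phi_d^Tz_{t,d}+w_{t,d},\qquad z_{t,d}=\begin{bmatrix}x_{t,d}\\u_{t,d}\end{bmatrix},\qquad x_{0,d}=0,\qquad 0\le t<L.
\]
The inputs $u_{t,d}\sim\mathcal N(0,\sigma_a^2I_m)$ and noises $w_{t,d}\sim\mathcal N(0,\sigma_w^2I_n)$ are all independent. As in \cite{lwz}, the parameters form an arbitrary fixed realization, so the blocks are independent. Put $q=m+n\ge2$ and $N=L-M$, where $M\ge1$. The vector $z_{t,d}$ is centered Gaussian with covariance
\[
\Gamma_{t,d}=\diag\Big(\sum_{i<t}A_d^i(\sigma_a^2B_dB_d^T+\sigma_w^2I_n)(A_d^i)^T,\ \sigma_a^2I_m\Big),
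\]
which is nondecreasing in $t$. Let $0\preceq\underline\Gamma_t\preceq\Gamma_{t,d}\preceq\Gamma_t$ for all $d$. Fix $\delta\in(0,1/5)$ and $1\le k\le N/2$, and set
\[
\gamma=\lambda_{\min}(\underline\Gamma_{\lfloor k/2\rfloor}),\qquad \Lambda=\lambda_{\max}(\Gamma_{L-1}),\qquad \tau=\tr\Gamma_{L-1}.
\]
We assume $\gamma>0$, since $C_0$ is infinite otherwise. Note that $\gamma\le\Lambda\le\tau$ and $\sigma_w^2\le\Lambda$.

\subsection{Offline Meta-Learning}

Collect the training and testing data of block $d$ in the matrices
\begin{align*}
X_d&=[z_{0,d},\dots,z_{M-1,d}], & W_d&=[w_{0,d},\dots,w_{M-1,d}],\\
Y_d&=[z_{M,d},\dots,z_{L-1,d}], & W'_d&=[w_{M,d},\dots,w_{L-1,d}].
\end{align*}
Given a learning rate $\alpha\ge0$, the initialization $\phi^*$ minimizes the testing loss after one gradient step on the training loss:
\begin{equation}\label{eq:maml}
\min_\phi\ \frac12\sum_{d=1}^D\sum_{t=M}^{L-1}|x_{t+1,d}-\hat\phi_d^Tz_{t,d}|^2,
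\qquad
\hat\phi_d=\phi-\alpha\sum_{t=0}^{M-1}z_{t,d}\big(z_{t,d}^T\phi-x_{t+1,d}^T\big).
\end{equation}
With $\|\bar B\|=\max_d\|B_d\|$ and $p=3/20$, the constants in \cite[Theorem~1]{lwz} are
\begin{gather*}
\bar\lambda=M^3\|\bar B\|^2\Big(1+3\sqrt{\log\tfrac{10DM}{\delta}}\Big)^2\max\{m\sigma_a^2,n\sigma_w^2\},
\qquad \kappa=1-e^{-p^2\lfloor N/k\rfloor/8},\\
C_0=\frac{48\,\lambda_{\max}\big(L\Gamma_{L-1}-\frac\alpha2(\sum_{t<M}\underline\Gamma_t)^2\big)}{Np^2\kappa(1-\alpha\bar\lambda)^2\gamma}.
\end{gather*}
That theorem asserts \eqref{eq:claim} with probability $1-5\delta$ when $0<\alpha<1/\bar\lambda$ and $D\kappa^2\ge\max\{D_\lambda,D_0\}$. Here $D_\lambda=\tilde O(q\lambda_{\max}^2(\Gamma_{\lfloor k/2\rfloor})/\gamma^2)$, and $D_0$ is a threshold beyond which Assumption~\ref{as:sim} below holds.

We measure the learning rate by the normalized quantity $\epsilon$, defined by
\[
\epsilon=\alpha M^2\nu,\qquad \nu=b^2\max\{m\sigma_a^2,n\sigma_w^2\},\qquad
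b=\max_{d,\ 0\le i<L}\max\{\|A_d^i\|,\|A_d^iB_d\|\}\ge1 .
\]
The derivation of $\bar\lambda$ in \cite[Appendix~B.1]{lwz} uses the normalization $\|A_d\|\le1\le\|\bar B\|$, under which $b=\|\bar B\|$. We do not impose it.

\section{Performance Analysis of Offline Meta-Learning}

Define $E_d=I-\alpha X_dX_d^T$, $Z_d=E_dY_d$ and $\Delta_d=\phi_d-\phi_j$, and let
\[
G=\sum_{d=1}^DZ_dZ_d^T,\qquad
R_d=Z_d\big(Z_d^T\Delta_d-\alpha Y_d^TX_dW_d^T\big),\qquad
S=\sum_{d=1}^DZ_d(W'_d)^T .
\]
Problem \eqref{eq:maml} is a least squares problem with the following normal equation.

\begin{lemma}\label{lem:normal}
Every solution of \eqref{eq:maml} satisfies $G(\phi^*-\phi_j)=\sum_dR_d+S$.
\end{lemma}

We bound $G$ from below and the right-hand side from above, using two properties of the model. First, let $\F$ be the $\sigma$-field generated by all $u_{t,d}$ and $w_{t,d}$ with $t<M$. The quantities $X_d$, $W_d$, $E_d$ and $x_{M,d}$ are $\F$-measurable. Running the dynamics from time $M$ gives, for $0\le s<N$,
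\begin{equation}\label{eq:split}
z_{M+s,d}=\mu_{s,d}+\zeta_{s,d},\qquad
\mu_{s,d}=\begin{bmatrix}A_d^sx_{M,d}\\0\end{bmatrix},\qquad
\zeta_{s,d}\sim\mathcal N(0,\Gamma_{s,d}).
\end{equation}
For fixed $s$, the vectors $\zeta_{s,1},\dots,\zeta_{s,D}$ are independent of each other and of $\F$.

Second, for $s+t\le L$ we have $\E|A_d^sx_{t,d}|^2=\sum_{i<t}(\sigma_a^2|A_d^{s+i}B_d|^2+\sigma_w^2|A_d^{s+i}|^2)\le2t\nu$. Hence $\E|z_{t,d}|^2\le(2t+1)\nu$, and
\begin{equation}\label{eq:sizes}
\E|\mu_{s,d}|^2\le2M\nu,\qquad \E|X_d|^2\le M^2\nu,\qquad \E|W_d|^2\le M^2\nu,\qquad \E|Y_d|^2\le N\tau .
\end{equation}

\subsection{Lower Bound on $\lambda_{\min}(G)$: One Time Step at a Time}

Exchanging the order of summation gives
\[
G=\sum_{s=0}^{N-1}G_s,\qquad G_s=\sum_{d=1}^D(E_dz_{M+s,d})(E_dz_{M+s,d})^T .
\]
Given $\F$, each $G_s$ is formed from independent Gaussian vectors, so it is large with high probability. Since every $G_s$ is positive semidefinite, it is enough that half of them are large. Markov's inequality gives this regardless of the dependence between time steps.

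\begin{lemma}\label{lem:lower}
Suppose that $\epsilon\le1/30$ and $D\ge\max\{100q,\,32\log(4/\delta)\}$. With probability at least $1-\delta$,
\[
\lambda_{\min}(G)\ge\lambda:=\frac{\gamma DN}{72}.
\]
\end{lemma}

\subsection{Upper Bounds on $R_d$ and $S$}

\emph{Upper bound on $R_d$:} We need the similarity assumption of \cite{lwz} only for the realized parameters.

\begin{assumption}\label{as:sim}
$\frac1D\sum_{d=1}^D\|\Delta_d\|\le\eta$ and $\frac1D\sum_{d=1}^D\|\Delta_d\|^2\le V_\phi$.
\end{assumption}

The matrices $R_d$ are independent, so two moments suffice. The next lemma shows that the training noise acts as an additional dissimilarity of size $5\epsilon$.

\begin{lemma}\label{lem:moments}
Suppose that $\epsilon\le1/30$. For every block $d$,
\[
\|\E Z_dZ_d^T\|\le\tfrac32N\Lambda,\qquad
\|\E R_d\|\le\tfrac32N\Lambda\,(\|\Delta_d\|+5\epsilon),\qquad
\|R_d\|_{L^2}\le3N\tau\,(\|\Delta_d\|+5\epsilon).
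\]
\end{lemma}

\emph{Upper bound on $S$:} The matrix $S$ is a sum of martingale differences, and it is naturally normalized by $G$.

\begin{lemma}\label{lem:noise}
Suppose that $\epsilon\le1/30$, and let $\ell=\log\frac{109\Lambda}{\gamma\delta}$. With probability at least $1-2\delta$,
\[
\|(G+\lambda I)^{-1/2}S\|^2\le8\sigma_w^2q\ell .
\]
\end{lemma}

\subsection{Summary of Main Results}

Put
\[
C_1=\frac{216\,\tau}{\gamma\sqrt\delta},\qquad C_2=34\,\sigma_w\sqrt{\frac{q\ell}{\gamma}} .
\]
Combining the lemmas gives the following bound.

\begin{theorem}\label{thm:explicit}
Suppose that Assumption~\ref{as:sim} holds, $\epsilon\le1/30$ and $D\ge\max\{100q,\,32\log(4/\delta)\}$. With probability at least $1-4\delta$, the solution of \eqref{eq:maml} is unique and
\begin{equation}\label{eq:explicit}
\|\phi^*-\phi_j\|\le\frac{108\Lambda}{\gamma}(\eta+5\epsilon)+\frac{C_1}{\sqrt D}\big(\sqrt{V_\phi}+5\epsilon\big)+\frac{C_2}{\sqrt{D(L-M)}} .
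\end{equation}
\end{theorem}

The constant $C_0$ is much larger than $108\Lambda/\gamma$, and the difference lets us absorb $\epsilon$. This yields \eqref{eq:claim}. We assume $\|\bar B\|>0$, so that $1/\bar\lambda$ is defined, and put $\rho=b^2/(M\|\bar B\|^2)$.

\begin{theorem}[The bound of Lin, Wang and Zhang]\label{thm:lwz}
Suppose that Assumption~\ref{as:sim} holds with $\eta,V_\phi>0$, and that
\[
0<\alpha<1/\bar\lambda,\qquad D\kappa^2\ge D_\lambda:=\max\{100q,\ 32\log(4/\delta),\ e^{4\rho}\}.
\]
With probability at least $1-4\delta$,
\[
\|\phi^*-\phi_j\|\le C_0\eta+\frac{KC_1}{\sqrt D}\sqrt{V_\phi}+\frac{C_2}{\sqrt{D(L-M)}},
\qquad K=1+\frac{e^{\rho/(54\eta)}}{\sqrt{V_\phi}} .
\]
If $\epsilon\le3\min\{\eta,\sqrt{V_\phi}\}$, the same bound holds with $K=16$.
\end{theorem}

\noindent{\bf Comparison with the Original Statement.}
Under the normalization $\|A_d\|\le1\le\|\bar B\|$ we have $\rho=1/M$, so the term $e^{4\rho}$ is redundant. The explicit threshold in \cite[Appendix~B.3]{lwz} is at least $18q\log(40q/\delta)$, which then exceeds our $D_\lambda$. So the hypotheses of \cite{lwz} imply ours, apart from $\eta,V_\phi>0$. As in \cite{lwz}, the second term is proportional to $\delta^{-1/2}$, and the third depends only logarithmically on $\Lambda$ and $1/\delta$. Under the same normalization, \eqref{eq:eps} below gives $\epsilon\le1/(9M\log200)$. Hence $K=16$ is valid for \emph{every} admissible $\alpha$ and $D$ as soon as $\min\{\eta,\sqrt{V_\phi}\}\ge1/(100M)$.

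\medskip
\noindent{\bf Impact of the Learning Rate.}
Theorem~\ref{thm:explicit} allows $\alpha$ to stay fixed as $D$ grows, which the condition $\alpha<1/\bar\lambda$ does not. If instead $\alpha$ is so small that $\epsilon\le[D(L-M)]^{-1/2}$, both $\epsilon$ terms in \eqref{eq:explicit} are $O([D(L-M)]^{-1/2})$. For such learning rates \eqref{eq:claim} holds at $\eta=V_\phi=0$ as well.

\section{Error Lower Bound for Identical Blocks}

The restriction to $\eta,V_\phi>0$ cannot be removed from Theorem~\ref{thm:lwz}.

\begin{proposition}\label{prop:counter}
Let $m=n=1$, $\sigma_a=\sigma_w=1$, $M=k=2$, $L=6$ and $\delta=1/10$. Let $\Theta$ consist of the single model $(A,B)=(1/2,1)$, and let $\alpha=1/(2\bar\lambda)$. There is a constant $c>0$ such that, as $D\to\infty$,
\[
\|\phi^*-\phi_j\|\,\log D\to c\quad\text{in probability.}
\]
\end{proposition}

For large $D$ this example meets all hypotheses of \cite[Theorem~1]{lwz} with $\eta=V_\phi=0$. Then \eqref{eq:claim} predicts an error $\tilde O(D^{-1/2})$, which is false. The example also satisfies Assumption~\ref{as:sim} with any $\eta>0$ and $V_\phi=\eta^2$, and its $C_0$ is bounded by a constant $\bar C$ independent of $D$. Take $\eta=c/(4\bar C\log D)$. For large $D$ the last two terms of \eqref{eq:claim} must then add up to at least $c/(4\log D)$. So one of their hidden factors is at least of order $\sqrt D/\log D=e^{\Omega(1/\eta)}$, the same type of growth as $K$.

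The bias is lost in \cite[Appendix~E]{lwz}, where the largest eigenvalue of a matrix is bounded by its determinant although all eigenvalues are $\tilde O(1/D)$. Our proof also avoids the claim in \cite[Appendix~B.2]{lwz} that $E\succeq I$ and $H\succ0$ imply $EHE\succeq H$. That claim fails for $E=\diag(1,2)$ and $H$ close to the all-ones matrix, as the vector $(2,-1)$ shows.

\section{Conclusions}

Once the training data are fixed, the offline error of MAML in the episodic block model can be bounded with elementary Gaussian estimates. The resulting bound recovers the theorem of Lin, Wang and Zhang for systems that vary across blocks. It also exhibits a bias proportional to the learning rate, which additional blocks do not average out.

\appendix

\section{Proof of Lemma \ref{lem:normal}}

Substituting the dynamics into the gradient step gives $\hat\phi_d-\phi_d=E_d(\phi-\phi_d)+\alpha X_dW_d^T$. The testing residuals of block $d$ are therefore the rows of
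\[
(W'_d)^T-Y_d^T(\hat\phi_d-\phi_d)=\big[(W'_d)^T+Z_d^T\Delta_d-\alpha Y_d^TX_dW_d^T\big]-Z_d^T(\phi-\phi_j).
\]
Multiplying by $Z_d$ on the left and summing over $d$ gives the negative gradient of the objective, which vanishes at $\phi^*$. \qed

\section{Proof of Lemma \ref{lem:lower}}

We use the following fact \cite[Theorem~II.13]{ds}. If $\Xi$ is a $q\times r$ matrix of independent standard Gaussians and $r\ge q$, its smallest singular value satisfies
\begin{equation}\label{eq:gordon}
\PP\big[s_{\min}(\Xi)\le\sqrt r-\sqrt q-t\big]\le e^{-t^2/2}\qquad(t>0).
\end{equation}

(a) Call block $d$ \emph{good} if $\alpha|X_d|^2\le1/2$. A good block has $E_d\succeq I/2$. By \eqref{eq:sizes} and Markov's inequality, each block is bad with probability at most $2\epsilon\le1/15$. By independence, the probability that at least $D/2$ blocks are bad is at most $2^D15^{-D/2}\le e^{-D/2}$. Condition on $\F$, and suppose that there are $D'\ge D/2$ good blocks.

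(b) Fix $s$ with $\lfloor k/2\rfloor\le s<N$, and let $H$ be the $q\times D'$ matrix with columns $E_dz_{M+s,d}$ for good $d$. By \eqref{eq:split}, these columns are independent Gaussian vectors with covariances
\[
E_d\Gamma_{s,d}E_d\succeq\gamma E_d^2\succeq\tfrac\gamma4I .
\]
We may therefore realize the law of $H$ as $H=J+\frac{\sqrt\gamma}2\Xi$, where $\Xi$ is standard Gaussian and independent of $J$. Given $J$, which has rank at most $q$, choose a $D'\times(D'-q)$ matrix $O$ with orthonormal columns and $JO=0$. Then $\Xi O$ is standard Gaussian, and
\[
HH^T\succeq HOO^TH^T=\tfrac\gamma4(\Xi O)(\Xi O)^T .
\]
Since $q\le D/100$, we have $\sqrt{D'-q}-\sqrt q-\sqrt D/4\ge(0.7-0.1-0.25)\sqrt D>\sqrt D/3$. As $G_s\succeq HH^T$, \eqref{eq:gordon} shows that $G_s\succeq\frac{\gamma D}{36}I$ except with conditional probability at most $e^{-D/32}$.

(c) There are at least $3N/4$ such values of $s$, because $k\le N/2$. By Markov's inequality, the conditional probability that more than a third of them fail is at most $3e^{-D/32}$. Otherwise at least $N/2$ of them succeed, and $G\succeq\frac{\gamma DN}{72}I$. The total failure probability is at most $e^{-D/2}+3e^{-D/32}\le\delta$. \qed

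\section{Proof of Lemma \ref{lem:moments}}

For centered Gaussian vectors or matrices $g_1,\dots,g_r$, with any dependence between them,
\begin{equation}\label{eq:product}
\E\prod_{i=1}^r|g_i|^2\le(2r-1)!!\,\prod_{i=1}^r\E|g_i|^2 .
\end{equation}
Indeed, $|g_i|^2$ is a nonnegative combination of squared standard Gaussians with total weight $\E|g_i|^2$. Its $L^r$ norm is thus at most $((2r-1)!!)^{1/r}\E|g_i|^2$, and H\"older's inequality gives \eqref{eq:product}. For $r=2,3,4,6$ the constants are $3,15,105,10395$. We now drop the index $d$.

(a) \emph{Means.} Let $h\in\R^q$ and $v\in\R^n$ be unit vectors, and let $a$ be either $X^Th$ or $W^Tv$. In both cases $a$ is an $\F$-measurable centered Gaussian vector with $\E|a|^2\le\min\{M\Lambda,M^2\nu\}$. Conditioning on $\F$ in \eqref{eq:split}, and then using \eqref{eq:product} and \eqref{eq:sizes}, we get
\begin{align*}
\E(z_{M+s}^TXa)^2&\le\E\big[(|\mu_s|^2+\Lambda)\,|X|^2|a|^2\big]\\
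&\le15\cdot2M\nu\cdot M^2\nu\cdot M\Lambda+3\Lambda\cdot M^2\nu\cdot M^2\nu=33M^4\nu^2\Lambda .
\end{align*}
Summing over $s$ gives $\alpha\|Y^TXa\|_{L^2}\le6\epsilon\sqrt{N\Lambda}$. Now $Z^Th=Y^Th-\alpha Y^TXX^Th$, with $\|Y^Th\|_{L^2}\le\sqrt{N\Lambda}$ and $6\epsilon\le1/5$. The two choices of $a$ therefore yield
\[
\|Z^Th\|_{L^2}\le\tfrac65\sqrt{N\Lambda},\qquad \alpha\|Y^TXW^Tv\|_{L^2}\le6\epsilon\sqrt{N\Lambda}.
\]
Since $36/25<3/2$, the first claim follows. So does the second, because by Cauchy--Schwarz
\[
h^T(\E R)v\le\|Z^Th\|_{L^2}\,\|Z^T\Delta v-\alpha Y^TXW^Tv\|_{L^2}\le\tfrac{36}{25}N\Lambda(\|\Delta\|+5\epsilon).
\]

(b) \emph{Second moment.} Since $R=EYY^T(E\Delta-\alpha XW^T)$,
\[
|R|\le\|E\|^2|Y|^2\|\Delta\|+\alpha\|E\|\,|Y|^2|X||W| .
\]
Also $\|E\|\le\max\{1,\alpha|X|^2\}$, so $\|E\|^r\le1+\alpha^r|X|^{2r}$. By \eqref{eq:product}, \eqref{eq:sizes} and $\epsilon\le1/30$,
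\begin{align*}
\E\big[\|E\|^4|Y|^4\big]&\le(3+10395\epsilon^4)(N\tau)^2\le(2N\tau)^2,\\
\alpha^2\,\E\big[\|E\|^2|Y|^4|X|^2|W|^2\big]&\le(105+10395\epsilon^2)(\epsilon N\tau)^2\le(11\epsilon N\tau)^2 .
\end{align*}
Hence $\|R\|_{L^2}\le N\tau(2\|\Delta\|+11\epsilon)$, which implies the third claim. \qed

\section{Proof of Lemma \ref{lem:noise}}

We may assume $\sigma_w>0$. The unit sphere of $\R^n$ has a subset $\mathcal V$ of at most $5^n$ points such that $\|Q\|\le2\max_{v\in\mathcal V}|Qv|$ for every matrix $Q$ with $n$ columns \cite[Lemmas~5.2 and~5.3]{vershynin}.

Condition on $\F$ and on all inputs, and reveal the testing noises block by block in time order. The vector $E_dz_{t,d}$ is known before $w_{t,d}$ is revealed. Successive conditioning thus gives $\E\exp(h^TSv/\sigma_w-h^TGh/2)=1$ for all $h\in\R^q$ and $v\in\mathcal V$. Integrating over $h\sim\mathcal N(0,\lambda^{-1}I)$ and completing the square, we obtain
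\[
\E\Big[\det(I+G/\lambda)^{-1/2}\exp\Big(\frac{|(G+\lambda I)^{-1/2}Sv|^2}{2\sigma_w^2}\Big)\Big]=1 .
\]
By Markov's inequality and a union bound over $\mathcal V$, with probability at least $1-\delta$,
\[
\|(G+\lambda I)^{-1/2}S\|^2\le4\sigma_w^2\big(\log\det(I+G/\lambda)+2\log(5^n/\delta)\big).
\]
Here $2\log(5^n/\delta)\le q\log(25/\delta)\le q\ell$. By Lemma~\ref{lem:moments} and Markov's inequality, $\tr G\le\frac32qDN\Lambda/\delta$ with probability at least $1-\delta$. On that event, the arithmetic--geometric mean inequality gives
\[
\log\det(I+G/\lambda)\le q\log\Big(1+\frac{\tr G}{q\lambda}\Big)\le q\log\Big(1+\frac{108\Lambda}{\gamma\delta}\Big)\le q\ell ,
\]
and the lemma follows. \qed

\section{Proof of Theorem \ref{thm:explicit}}

By independence, Lemma~\ref{lem:moments} and Assumption~\ref{as:sim},
\[
\E\Big|\sum_d(R_d-\E R_d)\Big|^2\le\sum_d\E|R_d|^2\le9N^2\tau^2D\big(\sqrt{V_\phi}+5\epsilon\big)^2 .
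\]
By Markov's inequality and the bound on $\|\E R_d\|$, with probability at least $1-\delta$,
\[
\Big\|\sum_dR_d\Big\|\le\tfrac32DN\Lambda(\eta+5\epsilon)+3N\tau\sqrt{D/\delta}\,\big(\sqrt{V_\phi}+5\epsilon\big).
\]
With probability at least $1-4\delta$, this holds together with the conclusions of Lemmas~\ref{lem:lower} and~\ref{lem:noise}. Then $G\succeq\lambda I$, so $\phi^*$ is unique and $G^{-2}\preceq\frac2\lambda(G+\lambda I)^{-1}$. Lemma~\ref{lem:normal} gives
\[
\|\phi^*-\phi_j\|\le\frac1\lambda\Big\|\sum_dR_d\Big\|+4\sigma_w\sqrt{\frac{q\ell}\lambda}.
\]
Substituting $\lambda=\gamma DN/72$ and using $4\sqrt{72}<34$ proves \eqref{eq:explicit}. \qed

\section{Proof of Theorem \ref{thm:lwz}}

We have $D\ge D_\lambda$ because $\kappa\le1$. The condition $\alpha<1/\bar\lambda$ gives
\begin{equation}\label{eq:eps}
\epsilon\le\frac{\rho}{9\log D}\le\frac1{36},
\end{equation}
so Theorem~\ref{thm:explicit} applies. Next, $0\preceq\sum_{t<M}\underline\Gamma_t\preceq\E X_dX_d^T$, so this sum has norm at most $\min\{M\Lambda,M^2\nu\}$. The eigenvalue in the numerator of $C_0$ is therefore at least $L\Lambda-\epsilon M\Lambda/2\ge N\Lambda$. Hence
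\[
C_0\ge\frac{48\Lambda}{p^2\gamma}>\frac{2133\Lambda}{\gamma}>16\cdot\frac{108\Lambda}{\gamma}.
\]
If $\epsilon\le3\min\{\eta,\sqrt{V_\phi}\}$, the claim with $K=16$ now follows from \eqref{eq:explicit}.

In general, put $\omega=e^{\rho/(54\eta)}\ge1$. If $\epsilon>3\eta$, then \eqref{eq:eps} forces $\sqrt D<\omega$. Since $5\epsilon\le1/6$, in all cases we have $5\epsilon\le15\eta+\omega/(6\sqrt D)$. Using also $108\Lambda/\gamma\le C_1$, the first two terms of \eqref{eq:explicit} add up to at most
\[
C_0\eta+\frac{C_1}{\sqrt D}\Big(\frac\omega6+\sqrt{V_\phi}+\frac16\Big)\le C_0\eta+\frac{C_1}{\sqrt D}\big(\sqrt{V_\phi}+\omega\big).
\]
This is the claim, since $\sqrt{V_\phi}+\omega=K\sqrt{V_\phi}$. \qed

\section{Proof of Proposition \ref{prop:counter}}

Here $\Delta_d=0$, the blocks are i.i.d., and $\alpha\log D\to1/144$. Both $G/D$ and $\sum_dR_d/(\alpha D)$ are polynomials in $\alpha$ whose coefficients are averages of i.i.d.\ integrable matrices. Since $\alpha\to0$, the law of large numbers gives, in probability,
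\[
\frac GD\to\bar G:=\E[YY^T]\succ0,\qquad \frac1{\alpha D}\sum_dR_d\to-\beta,\qquad\beta:=\E[YY^TXW^T],
\]
where we have dropped the block index. Martingale differences are orthogonal, so $\E|S|^2=\E\tr G=O(D)$ and $S/(\alpha D)\to0$ in probability. By Lemma~\ref{lem:normal}, $(\phi^*-\phi_j)/\alpha\to-\bar G^{-1}\beta$ in probability.

It remains to show that $\beta\ne0$. The vector $XW^T=(x_1w_1,\ u_0w_0+u_1w_1)^T$ is $\F$-measurable and has mean zero. By \eqref{eq:split}, $\E[YY^T\mid\F]$ equals $\sum_{s=0}^3\diag(4^{-s}x_2^2,0)$ plus a deterministic matrix. The first coordinate of $\beta$ is therefore $\frac{85}{64}\E[x_2^2x_1w_1]$. Finally, $x_2=x_1/2+u_1+w_1$, where $x_1$, $u_1$, $w_1$ are independent centered Gaussians, so
\[
\E[x_2^2x_1w_1]=2\,\E[(x_1/2+u_1)x_1]=\E x_1^2=2 .
\]
The proposition follows with $c=|\bar G^{-1}\beta|/144$. \qed

\end{document}
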